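\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Regret Analyses of Online ADAM for Convex Losses and a Two-Layer ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that receives an endless stream of data should perform well on every stretch of that stream. Fang and Klabjan proved that a version of {\scshape Adam} with a constant stepsize has regret $\cO(\sqrt T)$ on every window of length $T$ when the losses are strongly convex. We prove this theorem in full by a scalar argument of a few lines. Replacing the gradient by the momentum and the current iterate by the next one costs a multiple of the stepsize per round, and what remains telescopes. One more identity allows arbitrary moment parameters. The same argument gives a single short proof for both of their algorithms for a two-layer ReLU network. There the normalization constants of the original statements need a correction, as we show by a counterexample.
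\end{abstract}

\section{Introduction}

When samples arrive without end, total regret says little about how a learner is doing now. Fang and Klabjan \cite{FK} therefore measure the worst regret over all windows of a given length $T$. Their main theorem \cite[Theorem 2]{FK} concerns {\scshape convgAdam}, which is {\scshape AMSGrad} \cite{RKK} with constant moment parameters $\beta_1,\beta_2$ and constant stepsize $\eta=\eta_1/\sqrt T$. It bounds this regret by $\cO(\sqrt T)$ for strongly convex losses. They state the same bound for two algorithms, {\scshape dnnGd} and {\scshape dnnAdam}, that train a two-layer network with Bernoulli activations.

Their proof writes out both moving averages as geometric sums, compares these by the Cauchy--Schwarz inequality, and rearranges a double sum that straddles the start of the window. A term created by Young's inequality is then absorbed by strong convexity. None of these steps is needed. In one coordinate, let $x_t$ be the weight error, $g_t$ the gradient and $m_t$ the momentum. Under the hypotheses of the theorem,
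\[
g_tx_t=m_tx_{t+1}+\cO(\eta)\qquad\text{and}\qquad \sum_t m_tx_{t+1}\le \cO(1/\eta),
\]
and each of these relations takes about two lines to verify. Our contributions are as follows.
\begin{itemize}
\item We give a short, self-contained proof of the theorem for {\scshape convgAdam}. It does not use the hypothesis $\beta_1<\sqrt{\beta_2}$, and a small addition removes the other restriction on $\beta_1$.
\item We analyze {\scshape dnnGd} and {\scshape dnnAdam} together in about a page, using the same two lemmas.
\item The network algorithms rescale one layer to a fixed radius. We prove the bound for all radii above an explicit threshold. The radii printed in \cite{FK} can lie below it, and we show that the bound can then fail.
\end{itemize}

Section 2 compares our argument with earlier ones, and Section 3 defines the regret. Sections 4 and 5 state the convex and the network results. All proofs are in the appendix. The proof of the main theorem is in Appendix A and depends on no other appendix.

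\section{Related Work}

\noindent\textit{\textbf{{\scshape Adam} and its variants:}}
{\scshape Adam} \cite{KB} can suffer linear regret \cite{RKK,HM}. Reddi, Kale and Kumar \cite{RKK} prevent this by keeping a running maximum of the second moments, and the proof in \cite{FK} follows their scheme.

The simplest regret analysis known to us is that of Alacaoglu, Malitsky, Mertikopoulos and Cevher \cite{AMMC}, which allows a constant $\beta_1<\sqrt{\beta_2}$. They sum the momentum by parts, estimate three resulting terms with H\"older's and Young's inequalities, and control $\sum_t m_t^2/\sqrt{\hat v_t}$, weighted by the stepsizes, by comparing the two moving averages. This also yields a bound in terms of the observed gradients, which we do not pursue. Xu et al.\ \cite{Xu} treat stochastic convex optimization through a geometrically reweighted sum of linearized losses. They observe that the running maximum dominates every past gradient up to a constant factor, so that $\beta_1<\sqrt{\beta_2}$ is unnecessary \cite[Lemma 4]{Xu}.

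We use their observation in the last inequality of Lemma \ref{lem:avg}. Our proof of the main theorem differs from both analyses in that it discards the momentum round by round. It needs no summation by parts of the momentum, no reweighting of the losses and no geometric series. Only the extension to arbitrary $\beta_1$ sums the momentum by parts, through a rearrangement of \cite[Lemma 1]{AMMC}.

\medskip
\noindent\textit{\textbf{Two-layer neural network:}}
The model, the algorithms, and the plan of tracking the product of the layers under an angle condition all come from \cite{FK}. We know of no other analysis of these algorithms. Delaying the adaptive weights by one round, at a cost that telescopes, is a device from the nonconvex analysis of {\scshape AMSGrad} \cite{CLSH}. Our counterexample is in the spirit of Li, Wang, Lee and Arora \cite{LWLA}, who use time-dependent losses to separate reparametrized gradient flows from mirror flows.

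\medskip
\noindent\textit{\textbf{Online convex learning:}}
Lemma \ref{lem:tel} is the usual telescoping with nondecreasing weights \cite{Z,DHS}, written with a nonnegative potential. Comparing a learner with one that is a step ahead is also classical \cite{KV}.

\section{Regret with Rolling Window}

In round $t\ge1$ the learner holds weights $\omega_t$ and incurs the loss $f_t(\omega_t)$. For integers $p,T\ge1$, let $\omega_p^*$ minimize $\sum_{t=p}^{p+T}f_t$ over all weights, and put
\[
R_p(T)=\sum_{t=p}^{p+T}\bigl(f_t(\omega_t)-f_t(\omega_p^*)\bigr).
\]
The regret with rolling window is $\sup_pR_p(T)$. For random losses, $\omega_p^*$ minimizes the expected sum and we bound $\sup_p\E[R_p(T)]$.

Throughout, $\eta=\eta_1/\sqrt T$ with an arbitrary constant $\eta_1>0$. Constants in $\cO(\cdot)$ may depend on the dimensions, the quantities fixed in the assumptions, and the fixed parameters of the algorithm. They do not depend on $T$, $p$, $t$, the stream or the random activations. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm.

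\section{Convex Setting}

\subsection{Algorithm}

Starting from $\omega_1\in\R^d$ and $m_0=v_0=\hat v_0=0$, {\scshape convgAdam} computes $g_t=\nabla f_t(\omega_t)$ and then
\begin{align*}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t), & \omega_{t+1}&=\omega_t-\eta\,m_t/\sqrt{\hat v_t}.
\end{align*}
All operations act entry by entry, and $0/0=0$.

\subsection{Analyses}

We work under the assumption of \cite{FK}.

\subsubsection*{Assumption 1:}
For every $t$:
\begin{enumerate}
\item $\|\omega_t\|_\infty\le D_\infty/2$;
\item $\|g_t\|_\infty\le G_\infty$;
\item $f_t$ is differentiable and strongly convex with parameter $H>0$, that is,
\[
f_t(\omega')\ge f_t(\omega)+\ip{\nabla f_t(\omega)}{\omega'-\omega}+\tfrac H2\|\omega'-\omega\|^2\quad\text{for all }\omega,\omega'.
\]
\end{enumerate}
Set $D=D_\infty+2\sqrt d\,G_\infty/H$ and $\kappa=(1-\beta_2)^{-1/2}$. The following is \cite[Theorem 2]{FK}, with explicit constants and without the hypothesis $\beta_1<\sqrt{\beta_2}$.

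\begin{theorem}\label{thm:main}
Let Assumption 1 hold, and let $0\le\beta_1\le\frac{H\eta}{1+H\eta}$ and $0\le\beta_2<1$. Then {\scshape convgAdam} satisfies
\[
\sup_pR_p(T)\le dG_\infty\left[\frac{D^2}{2\eta}+(2HD+\kappa)\,\eta\,(T+1)\right]=\cO(\sqrt T).
\]
\end{theorem}

Appendix A contains the proof. The bound on $\beta_1$ gives $g_t-m_t=\cO(\eta)$. The running maximum gives $\omega_t-\omega_{t+1}=\cO(\eta)$, and it also makes the remaining sum telescope. Strong convexity, as opposed to convexity, serves only to keep $\omega_p^*$ near the iterates. The bound on $\beta_1$ can be dropped as well.

\begin{theorem}\label{thm:any}
Under Assumption 1, for all $\beta_1,\beta_2\in[0,1)$, {\scshape convgAdam} satisfies
\[
\sup_pR_p(T)\le dG_\infty\left[\frac{D^2}{2\eta}+\frac{\kappa\eta(T+1)+2\beta_1D}{1-\beta_1}\right]=\cO(\sqrt T).
\]
\end{theorem}

This is proved at the end of Appendix A by changing one identity. Appendix D covers merely convex losses, projections and diminishing stepsizes.

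\section{Two-Layer ReLU Neural Network}

We write $a\in\R^n$ and $W\in\R^{n\times d}$ for the layers called $\omega_1$ and $\omega_2$ in \cite{FK}. In that model an activation multiplies each entry of its argument by a Bernoulli variable. It will not matter whether the entries share one such variable. With two activations $\sigma_1,\sigma_2$ drawn in each round, the loss on the sample $(z^t,y^t)$ is
\[
f_t(a,W)=\tfrac12\bigl(a^\top\sigma_1(Wz^t)-y^t\bigr)\bigl(a^\top\sigma_2(Wz^t)-y^t\bigr).
\]

\subsection{Algorithms}

{\scshape dnnAdam} uses the stochastic gradients
\begin{equation}\label{eq:grad}
\begin{aligned}
g_{1,t}&=\bigl(a_t^\top\sigma_1(W_tz^t)-y^t\bigr)\,\sigma_2(W_tz^t),\\
g_{2,t}&=\bigl(a_t^\top\sigma_1(W_tz^t)-y^t\bigr)\,a_t\,\sigma_2(z^t)^\top .
\end{aligned}
\end{equation}
For $k=1,2$ it keeps entrywise averages, started at zero:
\[
m_{k,t}=\beta_{1kt}m_{k,t-1}+(1-\beta_{1kt})g_{k,t},\qquad
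v_{k,t}=\beta_{2k}v_{k,t-1}+(1-\beta_{2k})g_{k,t}^2.
\]
Its adaptive weights for $W$ are constant on each column, so all the weights fit into two diagonal matrices,
\[
[A_t]_{ii}=\max_{s\le t}\sqrt{[v_{1,s}]_i},\qquad
[B_t]_{jj}=\max_{s\le t}\max_i\sqrt{[v_{2,s}]_{ij}}.
\]
Let $A_t^+$ and $B_t^+$ be obtained by inverting the nonzero diagonal entries. Given a radius $r>0$, the update is
\begin{equation}\label{eq:update}
\tilde a=a_t-\eta A_t^+m_{1,t},\quad
\tilde W=W_t-\eta\,m_{2,t}B_t^+,\quad
a_{t+1}=\frac{r}{\|\tilde a\|}\tilde a,\quad
W_{t+1}=\frac{\|\tilde a\|}{r}\tilde W.
\end{equation}
As in \cite{FK}, the iterates are taken to be well defined, so $\tilde a\ne0$.

{\scshape dnnGd} is the update \eqref{eq:update} with $A_t=I$ and $B_t=I$ for all $t\ge0$, and with $\beta_{1kt}=0$. Its gradients are \eqref{eq:grad} averaged over the two orders of $\sigma_1,\sigma_2$.

\subsection{Analyses}

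The assumption is again that of \cite{FK}.

\subsubsection*{Assumption 2:}
Almost surely, for every $t$:
\begin{enumerate}
\item $\sigma_1,\sigma_2$ have success probability $\rho$ and are independent of each other, of the sample and of the past;
\item $y^t=\rho\,a_*^\top W_*z^t$ for fixed weights $a_*,W_*$;
\item $a_t,W_t,z^t,y^t$ are uniformly bounded, with $\|W_t\|_F\le\alpha$ and $|[g_{2,t}]_{ij}|\le G_{2,\infty}$;
\item for a fixed $\epsilon\in(0,\pi/2)$, the error $e_t=W_t^\top a_t-W_*^\top a_*$ satisfies either $\ip{e_t}{z^t}=0$ or $|\ip{e_t}{z^t}|\ge\|e_t\|\|z^t\|\cos\epsilon$;
\item every nonzero entry of $A_t^2$ is at least $\mu>0$.
\end{enumerate}

\begin{theorem}\label{thm:gd}
If conditions 1--4 of Assumption 2 hold and $r^2>\alpha^2/\cos\epsilon$, then {\scshape dnnGd} satisfies $\sup_p\E[R_p(T)]=\cO(\sqrt T)$.
\end{theorem}

\begin{theorem}\label{thm:adam}
Let Assumption 2 hold. Let $\beta_{21},\beta_{22}\in[0,1)$, and let $\beta_{11t},\beta_{12t}\in[0,1]$ be fixed summable sequences. If $r^2>\alpha^2G_{2,\infty}/(\sqrt\mu\cos\epsilon)$, then {\scshape dnnAdam} satisfies $\sup_p\E[R_p(T)]=\cO(\sqrt T)$.
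\end{theorem}

Appendix B proves the two theorems at once. We run the convex argument on $e_t$ along each sample path and take expectations only at the end.

Theorems 3 and 4 of \cite{FK} take $\beta_{1kt}=\bar\beta_k\gamma_k^t$, with $0<\gamma_k<1$ and $\bar\beta_k\le\beta_{2k}$, and prescribe, respectively,
\begin{equation}\label{eq:printed}
r^2=\frac12+\frac{\alpha}{\cos\epsilon}
\qquad\text{and}\qquad
r^2=\frac1{1-\bar\beta_2}\left(\frac12+\frac{\alpha G_{2,\infty}}{\mu\cos\epsilon}\right).
\end{equation}
The exponents differ from ours for the following reason. The proofs in \cite{FK} use the bounds $\|W_t\|^2\le\alpha$ and $\|A_t^+\|\le1/\mu$, whereas Assumption 2 gives $\alpha^2$ and $1/\sqrt\mu$. If $\alpha$ and $\mu$ denote the bounds actually used there, Appendix B proves both statements with the radii \eqref{eq:printed}. With Assumption 2 as written, our theorems cover \eqref{eq:printed} whenever $\alpha\le1$ and $\alpha\sqrt\mu\le1$, respectively. They cannot cover it in general.

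\begin{theorem}\label{thm:counter}
For each of {\scshape dnnGd} and {\scshape dnnAdam}, one can fix the quantities in Assumption 2, the initial weights, and parameters as prescribed in \cite{FK}, including \eqref{eq:printed}, with the following property. For every $C$ and all sufficiently large $T$, some stream satisfies Assumption 2 and has $R_1(T)>C\sqrt T$.
\end{theorem}

The construction, in Appendix C, drives the weights along a bounded orbit on which the loss is a positive constant.

\section{Appendix}

\subsection*{A\quad Regret with Rolling Window Analysis of {\scshape convgAdam}}

Both lemmas concern sequences of real numbers.

\begin{lem}\label{lem:avg}
Let $|g_t|\le G$, $b_t\in[0,1]$ and $\beta\in[0,1)$. Starting from $m_0=v_0=0$, let $m_t=b_tm_{t-1}+(1-b_t)g_t$ and $v_t=\beta v_{t-1}+(1-\beta)g_t^2$. Then
\[
|m_t|\le G,\qquad v_t\le G^2,\qquad |g_t-m_t|\le2Gb_t,\qquad (1-\beta)m_t^2\le\max_{s\le t}v_s.
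\]
\end{lem}

\begin{proof}
The number $m_t$ is a convex combination of $0,g_1,\dots,g_t$, and $v_t$ is a convex combination of their squares. This gives the first two bounds. It also gives the last, since $(1-\beta)g_s^2\le v_s$. The third follows from $g_t-m_t=b_t(g_t-m_{t-1})$.
\end{proof}

\begin{lem}\label{lem:tel}
If $0\le h_0\le h_1\le\cdots$ and $|x_t|\le D$ for all $t$, then for $1\le p\le q$,
\[
\sum_{t=p}^qh_t(x_t-x_{t+1})x_{t+1}\le\tfrac12h_qD^2.
\]
\end{lem}

\begin{proof}
Put $\Phi_t=h_{t-1}(D^2-x_t^2)\in[0,h_{t-1}D^2]$ and sum the inequalities
\[
2h_t(x_t-x_{t+1})x_{t+1}\le h_t(x_t^2-x_{t+1}^2)\le\Phi_{t+1}-\Phi_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $p$. We may assume $R_p(T)>0$, so that $f_s(\omega_p^*)<f_s(\omega_s)$ for some $s$. Strong convexity gives $\frac H2\|\omega_s-\omega_p^*\|^2\le\ip{g_s}{\omega_s-\omega_p^*}$, whence $\|\omega_s-\omega_p^*\|\le2\sqrt d\,G_\infty/H$. Thus $\|\omega_t-\omega_p^*\|_\infty\le D$ for all $t$.

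By convexity, $R_p(T)\le\sum_{t=p}^{p+T}\ip{g_t}{\omega_t-\omega_p^*}$. Fix a coordinate, and let $x_t,g_t,m_t,h_t$ denote that coordinate of $\omega_t-\omega_p^*,\,g_t,\,m_t,\,\sqrt{\hat v_t}$. The sequence $h_t$ is nondecreasing, and Lemma \ref{lem:avg} gives $h_t\le G_\infty$ and $|m_t|\le\kappa h_t$. The update therefore yields, also when $h_t=0$,
\begin{equation}\label{eq:step}
\eta m_t=h_t(x_t-x_{t+1}),\qquad|x_t-x_{t+1}|\le\kappa\eta.
\end{equation}
Using \eqref{eq:step}, Lemma \ref{lem:avg} and $\beta_1\le H\eta$, we obtain
\begin{align}
g_tx_t&=m_tx_{t+1}+m_t(x_t-x_{t+1})+(g_t-m_t)x_t\label{eq:split}\\
&\le\eta^{-1}h_t(x_t-x_{t+1})x_{t+1}+G_\infty\kappa\eta+2G_\infty HD\eta.\nonumber
\end{align}
By Lemma \ref{lem:tel}, the first terms add up to at most $G_\infty D^2/(2\eta)$ over the window. Summing over the $T+1$ rounds and the $d$ coordinates proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
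Since $(1-\beta_1)g_t=m_t-\beta_1m_{t-1}$, we may replace \eqref{eq:split} by
\begin{equation}\label{eq:split2}
g_tx_t=m_tx_{t+1}+\frac{m_t(x_t-x_{t+1})}{1-\beta_1}+\frac{\beta_1}{1-\beta_1}\bigl(m_tx_{t+1}-m_{t-1}x_t\bigr).
\end{equation}
The first two terms are bounded as before. The last bracket telescopes to at most $2G_\infty D$.
\end{proof}

\subsection*{B\quad Regret with Rolling Window Analyses of {\scshape dnnGd} and {\scshape dnnAdam}}

\begin{proof}[Proof of Theorems \ref{thm:gd} and \ref{thm:adam}]
Let $\E_t$ denote expectation over the activations of round $t$, given the past and the current sample. Conditions 1 and 2 give, for both algorithms,
\begin{equation}\label{eq:means}
\begin{gathered}
\ell_t:=\E_t[f_t(a_t,W_t)]=\tfrac12\rho^2\ip{e_t}{z^t}^2,\\
\E_t[g_{1,t}]=\rho^2\ip{e_t}{z^t}W_tz^t,\qquad
\E_t[g_{2,t}]=\rho^2\ip{e_t}{z^t}a_t(z^t)^\top.
\end{gathered}
\end{equation}
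By the same computation, all fixed weights have nonnegative expected loss, and $(a_*,W_*)$ has expected loss zero. Hence $\E[R_p(T)]=\sum_{t=p}^{p+T}\E[\ell_t]$. We bound $\ip{e_t}{q_t}$ from above and from below, where
\[
q_t=g_{2,t}^\top a_t+B_{t-1}W_t^\top A_{t-1}^+g_{1,t}.
\]

\emph{Upper bound.} The gradients and $e_t$ are bounded by condition 3. Lemma \ref{lem:avg}, applied to each entry, shows that $m_{k,t}$, $B_t$, $A_t^+m_{1,t}$ and $m_{2,t}B_t^+$ are bounded and that $m_{2,t}B_t^+B_t=m_{2,t}$. Condition 5 bounds $A_t^+$, and so $q_t$. For {\scshape dnnGd} these facts are immediate. The rescaling in \eqref{eq:update} preserves the product of the layers, so
\[
e_t-e_{t+1}=\eta\bigl(B_t^+m_{2,t}^\top a_t+W_t^\top A_t^+m_{1,t}\bigr)+\cO(\eta^2)=\cO(\eta).
\]
Multiply by $B_t/\eta$. On the right, replace the momenta by the gradients, using Lemma \ref{lem:avg}, and replace $A_t^+,B_t$ by their predecessors. This gives
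\begin{gather*}
\eta^{-1}B_t(e_t-e_{t+1})=q_t+\cO(\eta+\delta_t),\\
\delta_t=\beta_{11t}+\beta_{12t}+\|A_t^+-A_{t-1}^+\|+\|B_t-B_{t-1}\|.
\end{gather*}
We have $\sum_t\delta_t=\cO(1)$. Indeed, $\delta_t=0$ for {\scshape dnnGd}. For {\scshape dnnAdam}, each entry of $B_t$ is nondecreasing and at most $G_{2,\infty}$, while each entry of $A_t^+$ lies in $[0,1/\sqrt\mu]$ and is nonincreasing once it is nonzero. Lemma \ref{lem:tel}, applied to each coordinate of $e_t$, now yields almost surely
\begin{equation}\label{eq:upper}
\sum_{t=p}^{p+T}\ip{e_t}{q_t}=\frac1\eta\sum_{t=p}^{p+T}\ip{e_{t+1}}{B_t(e_t-e_{t+1})}+\cO(\eta T+1)\le\cO(\sqrt T).
\end{equation}

\emph{Lower bound.} The matrix $M_t=B_{t-1}W_t^\top A_{t-1}^+W_t$ is determined by the past. Its norm is at most $K$, where $K=\alpha^2$ for {\scshape dnnGd} and $K=\alpha^2G_{2,\infty}/\sqrt\mu$ for {\scshape dnnAdam}. For $t\ge2$ we have $\|a_t\|=r$, so \eqref{eq:means} and condition 4 give
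\[
\E_t\ip{e_t}{q_t}=\rho^2\ip{e_t}{z^t}\bigl(r^2\ip{e_t}{z^t}+\ip{e_t}{M_tz^t}\bigr)\ge2\left(r^2-\frac K{\cos\epsilon}\right)\ell_t.
\]
Both sides vanish if $\ip{e_t}{z^t}=0$. The factor in front of $\ell_t$ is a positive constant, and the round $t=1$ contributes $\cO(1)$ to either side. Taking expectations in \eqref{eq:upper} finishes the proof.
\end{proof}

\subsection*{C\quad A Counterexample for the Radii \eqref{eq:printed}}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Take $\rho=1$, $n=2$ and $d=3$, so that nothing is random.

\emph{The orbit.} Let $b=(0,0,1)^\top$, and for real $s$ define
\begin{gather*}
a(s)=r\bigl(\cos(s+\tfrac\pi4),\,\sin(s+\tfrac\pi4)\bigr)^\top,\\
w(s)=\sqrt2\,\bigl(\cos(\sqrt2s+\tfrac\pi4),\,\sin(\sqrt2s+\tfrac\pi4),\,0\bigr)^\top,\\
u=w+b,\qquad W=\dot a\,(w-b)^\top-a\,\dot w^\top.
\end{gather*}
From $\ddot a=-a$, $\ddot w=-2w$ and orthogonality we get
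\[
Wu=\dot a,\qquad au^\top=\dot W,\qquad W^\top a=-r^2\dot w,\qquad\|W\|_F^2=7r^2.
\]
Choose $a_*=a(0)$ and $W_*=a(0)b^\top$. The error on the orbit is $e=-r^2(\dot w+b)$, so $\ip eu=-r^2$ and $\|e\|\|u\|=\sqrt{15}\,r^2$. Set $\alpha=3r$ and $\cos\epsilon=1/4$. For the sample $z=\lambda u$ with $\lambda>0$, the bound on $\|W\|_F$ and the angle condition hold with a fixed margin. The loss is $\lambda^2r^4/2$, and the gradient is $-\lambda^2r^2(\dot a,\dot W)$.

\emph{The stream.} Fix $k\ge1$. With $\tau$ as specified below, let $N=\lfloor k/\tau\rfloor$ and $s_t=(t-1)\tau$. Start at $(a(0),W(0))$, present $z^t=\lambda u(s_t)$ for $t\le N$, and present $z^t=0$ afterwards. The labels are those of condition 2.

For {\scshape dnnGd}, let $r$ be the positive root of $r^2=\frac12+12r$, which is \eqref{eq:printed}. Take $\lambda=1/r$ and $\tau=\eta$.

For {\scshape dnnAdam}, take
\[
r=1,\quad h=48\sqrt2,\quad\lambda^2=\tfrac h2,\quad\tau=\tfrac\eta2,\quad
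\bar\beta_1=\bar\beta_2=\tfrac14,\quad\gamma_1=\gamma_2=\beta_{21}=\beta_{22}=\tfrac12,
\]
and double the first sample. Since $u(0)=(1,1,1)^\top$, every entry of the first gradient has modulus $\sqrt2h$. Thus $A_1=hI$ and $B_1=hI$. Later gradient entries on the orbit have modulus at most $h/\sqrt2$, so $A_t$ and $B_t$ do not change while the weights stay near the orbit. We may therefore take $G_{2,\infty}=\sqrt2h$ and $\mu=h^2$. Then \eqref{eq:printed} reads $r^2=\frac43(\frac12+\frac14)=1$, as required.

\emph{The iterates follow the orbit.} Let $\Delta_t$ be the distance from $(a_t,W_t)$ to $(a(s_t),W(s_t))$. By the margins above, there is a constant $c>0$ such that, as long as $t\le N$ and $\Delta_1,\dots,\Delta_t\le c$, Assumption 2 holds, the adaptive weights are as described, and the loss is at least $\lambda^2r^4/4$. The gradients are Lipschitz in the weights on this region, so for both algorithms
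\[
(\tilde a,\tilde W)=(a_t,W_t)+\tau\bigl(\dot a(s_t),\dot W(s_t)\bigr)+\cO\bigl(\tau(\Delta_t+2^{-t})\bigr).
\]
The term $2^{-t}$ accounts for the momentum and the doubled sample. Since $\|a_t\|=r$ and $\ip{a_t}{\dot a(s_t)}=\cO(\Delta_t)$, the rescaling factor is $1+\cO(\tau(\Delta_t+2^{-t}+\tau))$. Hence, for a constant $L$ independent of $k$ and $T$,
\[
\Delta_{t+1}\le(1+L\tau)\Delta_t+L\tau(\tau+2^{-t}).
\]
For large $T$, induction from $\Delta_1=0$ gives $\Delta_t\le L(k+1)\exp(Lk)\,\tau<c$ for all $t\le N+1$.

After round $N$ the gradients vanish, condition 4 holds trivially, and the geometrically decaying momentum moves the weights by $\cO(\tau)$ in total. So Assumption 2 holds in every round. For large $T$ we also have $N\le T$. All losses are nonnegative and those of $(a_*,W_*)$ are zero, so
\[
R_1(T)\ge\tfrac14\lambda^2r^4N\ge\tfrac14\lambda^2r^4\bigl(k\sqrt T/\eta_1-1\bigr).
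\]
Since $k$ was arbitrary, the theorem follows.
\end{proof}

\subsection*{D\quad Extensions}

The argument of Appendix A also applies in the projected setting of \cite{RKK,AMMC}. Let the losses be convex, let $\mathcal X$ be a compact convex set of $\ell_\infty$-diameter $D$ containing $\omega_1$, and let $\tau_t>0$ be nonincreasing stepsizes. Take $\hat v_0>0$ and write $h_t=\sqrt{\hat v_t}$. Let $\omega_{t+1}$ be the projection of $\omega_t-\tau_tm_t/h_t$ onto $\mathcal X$ in the norm $\|x\|_t^2=\sum_ih_{t,i}x_i^2$.

Fix $\omega^*\in\mathcal X$ and $1\le p\le q$, and put $x_t=\omega_t-\omega^*$ and $S=\sum_ih_{q,i}$. Lemma \ref{lem:avg} still gives $|m_t|\le\kappa h_t$ in each entry. For $t\le q$, the optimality condition and the nonexpansiveness of the projection give, in place of \eqref{eq:step},
\begin{align*}
\ip{m_t}{x_{t+1}}&\le\sum_i\frac{h_{t,i}}{\tau_t}(x_{t,i}-x_{t+1,i})x_{t+1,i},\\
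\ip{m_t}{x_t-x_{t+1}}&\le\tau_t\|m_t/h_t\|_t^2\le\kappa^2\tau_tS.
\end{align*}
Summing \eqref{eq:split2} and applying Lemma \ref{lem:tel} with the weights $h_{t,i}/\tau_t$, where $\tau_0=\tau_1$, we obtain for all $\beta_1,\beta_2\in[0,1)$
\[
\sum_{t=p}^q\bigl(f_t(\omega_t)-f_t(\omega^*)\bigr)\le S\left[\frac{D^2}{2\tau_q}+\frac{\kappa^2\sum_{t=p}^q\tau_t+2\beta_1\kappa D}{1-\beta_1}\right].
\]
For bounded gradients this is $\cO(\sqrt T)$, both on every window when $\tau_t=\eta$ and on the interval $[1,T]$ when $\tau_t=\eta_1/\sqrt t$.

\end{document}
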